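# A matrix-multiplication-time algorithm for Whittle's restless bandit index

Claude

*Autonomous unpublished manuscript*

## Abstract

Niño-Mora's fast-pivoting algorithm computes the Whittle index of an $n$-state PCL-indexable restless bandit in $(2/3)n^3+O(n^2)$ arithmetic operations, after an initialization stage. Batching the pivots lowers the exponent to about $5/2$. This paper shows that, for every fixed discount factor and every $\varepsilon>0$, all $n$ index values can be computed exactly in $O(n^{\omega+\varepsilon})$ expected operations, initialization included. Here $\omega\le 9/4$ is the exponent of matrix multiplication. The algorithm is randomized and its output is always correct. Its operation bound does not depend on the rewards or on the gaps between index values, and ties are allowed. It applies to every semi-Markov project whose marginal values decrease strictly with the resource price, a class that contains all PCL-indexable projects. For a variable discount factor, the bound is polynomial in the effective horizon.

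## 1. Introduction

We study a semi-Markov restless bandit *project* with state space $\mathcal N$ of size $n$ and two actions, active ($a=1$) and passive ($a=0$). A stage that starts in state $i$ under action $a$ earns expected discounted reward $r_i^a$ and consumes an expected discounted amount $q_i^a$ of a resource. It leads to state $j$ with discounted transition weight $\psi_{ij}^a\ge0$. The *effective horizon* is
$$H\triangleq\Big(1-\max_{i,a}\sum_j\psi_{ij}^a\Big)^{-1}<\infty .$$
In discrete time with discount factor $\beta$, this is $1/(1-\beta)$.

When the resource is charged at price $\lambda$, the optimal values solve
$$V_i^*(\lambda)=\max_{a\in\{0,1\}}\Big\{r_i^a-\lambda q_i^a+\sum_j\psi_{ij}^aV_j^*(\lambda)\Big\}. \tag{1}$$
The *marginal value* $\Delta_i(\lambda)$ is the active term in (1) minus the passive term. The project is *indexable* if there are numbers $\lambda_i^*$ with $\operatorname{sgn}\Delta_i(\lambda)=\operatorname{sgn}(\lambda_i^*-\lambda)$. These numbers form its *Whittle index* [2], which underlies the standard priority heuristic for multi-armed restless bandits.

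Niño-Mora [3,4] gave sufficient conditions for indexability based on partial conservation laws (PCLs). In [1] he computed the index of a PCL-indexable project by solving a block linear system and then making $n$ pivots, which together cost $(2/3)n^3+O(n^2)$ operations. Each pivot is identified only after the previous one has been made, and this limits the benefit of fast matrix multiplication. Bisection on the price avoids that dependence, but its number of steps grows without bound as index values approach one another.

The main contribution of this paper (Theorem 1) is an algorithm that computes the exact index in
$$O\big(H^2n^{\omega+\varepsilon}+H^5n^{2+\varepsilon}\big) \tag{2}$$
expected operations, for arbitrary real data. For fixed $H$, the whole index thus costs the same as the initialization stage of [1] done by fast matrix multiplication, up to a factor $n^\varepsilon$.

The algorithm finds a price that splits the states into two groups of at most $3n/4$ each, and recurses. It finds that price by minimizing a quasiconvex order statistic of the marginal values. The minimum is zero, so an approximation within any multiplicative factor is exact. The minimization is itself recursive, and it works with small random sketches in place of simplex tableaux.

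We count arithmetic operations and comparisons on real numbers, and uniform random draws from $[0,1]$, at unit cost.

### Structure of the Paper

Section 2 discusses earlier work, and Section 3 recalls PCL-indexability. Section 4 develops the computational tools. Section 5 presents and analyzes the algorithm. Section 6 treats the average criterion. Sections 7 and 8 discuss and summarize the results.

## 2. Review of Related Literature

Akbarzadeh and Mahajan [5] gave an $O(n^3)$ index algorithm for all indexable discounted projects. The closest work to ours is that of Gast, Gaujal and Khun [6], who test indexability and compute the index in $O(n^{2.5286})$ operations by rebuilding the tableau periodically. With $t$ rebuilds, such a scheme spends order $n^3/t$ on pivots and at least $tn^2$ on rebuilding. Its exponent is therefore at least $5/2$, even if $\omega=2$. The recent bounds $\omega\le9/4$ [7] and $\omega(1,\frac12,1)=2$ [8] bring it to that limit. Alman, Nogler and Vassilevska Williams [9] pass the corresponding limit for dynamic matrix inversion, by about $10^{-4}$ in the exponent.

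At a single price, interior-point methods [10,11] solve (1) approximately, with a cost that depends on the required accuracy. Exact methods discard actions that are provably suboptimal, as in Ye [12]. Graur, Sidford and Tu [13] combine this idea with reward shifting and approximate solvers. For two actions and fixed $H$, their bound for one price is $\tilde O(n^{\omega+1})$. We use the same two devices, discarding and shifting.

Several other ingredients are also known:

- value iteration with sampled transitions [14];
- least squares on a random sketch [15–17], and estimation from random sign sums [18];
- choosing pivots from a sketch that is updated in blocks [19];
- divide-and-conquer elimination for a sequence of changes known in advance [20].

The new parts are the refinement of all prices at once in Section 4.3 and the recursive price search in Section 5.

## 3. Review of Whittle Indexation via PCL-Indexability

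A stationary policy is identified with its active set $S\subseteq\mathcal N$. Suppose that $S$ is followed after the first stage. The gain from starting with the active rather than the passive action in state $i$ is then $f_i^S-\lambda g_i^S$, where $f_i^S$ and $g_i^S$ are the *marginal reward* and *marginal resource* metrics. The policy $S$ is optimal at $\lambda$ if and only if this gain is nonnegative on $S$ and nonpositive off $S$. In that case
$$\Delta_i(\lambda)=f_i^S-\lambda g_i^S,\qquad i\in\mathcal N. \tag{3}$$

Let $\mathcal F$ be a family of active sets. PCL$(\mathcal F)$-indexability requires that $g_i^S>0$ for all $i\in\mathcal N$ and $S\in\mathcal F$, and that the adaptive-greedy algorithm produce monotone values. Under these conditions the project is indexable, and $\mathcal F$ contains a chain $\emptyset=S_0\subset\dots\subset S_n=\mathcal N$ that adds the states in nonincreasing order of index [1, Definition 3 and Theorem 1].

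We need only the following consequence, whose name is taken from [21].

**Definition 1.** A project is *strongly indexable* if every $\Delta_i$ is strictly decreasing.

**Lemma 1.** *Every PCL$(\mathcal F)$-indexable project is strongly indexable.*

*Proof.* The index values cut the price axis into intervals, on each of which some $S_k$ is optimal. By (3), the continuous function $\Delta_i$ has slope $-g_i^{S_k}<0$ there. ∎

Each $\Delta_i$ has finitely many affine pieces. Under strong indexability it therefore has a unique zero, $\lambda_i^*$. Moreover, $\emptyset$ is optimal at large prices and $\mathcal N$ at small ones, so by (3) all the zeros lie in
$$J_0=\big[\min_i f_i^{\mathcal N}/g_i^{\mathcal N},\ \max_i f_i^\emptyset/g_i^\emptyset\big].$$

An *instance* will mean a project together with a compact interval $J_0$ on which every $\Delta_i$ is strictly decreasing and has a zero. All prices below lie in $J_0$.

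## 4. Groundwork for Computing Without Tableaux

Fix $\bar\omega>\omega$. Products and inverses of real matrices of order $N$ cost $O(N^{\bar\omega})$ operations [22]. The norm $\|\cdot\|$ is Euclidean, and $\tilde O$ hides powers of $\log n$.

### 4.1. Slacks and Their Order Statistics

A *pair* is a state and an action, $e=(i,a)$, and its *type* is $a$. Let $A$ be the $2n\times n$ matrix with $(Av)_{(i,a)}=v_i-\sum_j\psi_{ij}^av_j$, and put $c(\lambda)=r-\lambda q\in\mathbb R^{2n}$. The *slack* vector is
$$s(\lambda)\triangleq AV^*(\lambda)-c(\lambda),\qquad s_{(i,0)}=\max(\Delta_i,0),\quad s_{(i,1)}=\max(-\Delta_i,0).$$
Slacks of type 0 are nonincreasing in $\lambda$, and slacks of type 1 are nondecreasing.

A set $K$ of pairs is *valid* at $\lambda$ if all its slacks are positive there. It then has at most one pair per state, and forbidding its pairs does not change $V^*(\lambda)$. Let $\mathcal L_K$ be the range of $A$ plus the space of vectors supported on $K$, and define
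$$\sigma_K(\lambda)\triangleq\max_{e\notin K}s_e(\lambda),\qquad \rho_K(\lambda)\triangleq\operatorname{dist}(c(\lambda),\mathcal L_K).$$

**Lemma 2.** *Let $K$ be valid at $\lambda$ and $\lambda'$.*

(a) $\sigma_K(\lambda)\le2H\rho_K(\lambda)$ *and* $\rho_K(\lambda)^2\le\sum_{e\notin K}s_e(\lambda)^2\le n\,\sigma_K(\lambda)^2$.

(b) $|s_e(\lambda)-s_e(\lambda')|\le2H\operatorname{dist}((\lambda-\lambda')q,\mathcal L_K)$ *for* $e\notin K$.

*Proof.* Let $W(z)$ be the optimal value vector when the rewards are $z$ and the pairs in $K$ are forbidden. If $c(\lambda)=z+Av+\xi$ with $\xi$ supported on $K$, then $W(z)=V^*(\lambda)-v$. Hence
$$s_e(\lambda)=(AW(z)-z)_e\qquad\text{for } e\notin K \text{ and } z\in c(\lambda)+\mathcal L_K. \tag{4}$$
In the maximum norm, $W$ is $H$-Lipschitz and $A$ has norm at most $2-1/H$. So $z\mapsto AW(z)-z$ is $2H$-Lipschitz, and it vanishes at $0$. This proves (b) and the first inequality of (a). The others hold because $c(\lambda)+s(\lambda)$ is in the range of $A$ and at most $n$ slacks are nonzero. ∎

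For each type, take the $b$th largest slack among pairs outside $K$, or $0$ if there are fewer than $b$ such pairs. Let $\varphi_b^K(\lambda)$ be the larger of these two numbers. Thus $\varphi_1^K=\sigma_K$.

**Lemma 3.** *The function $\varphi_b^K$ is continuous and quasiconvex, and it does not increase when $b$ or $K$ grows. If $E$ has at most $j$ pairs of each type, then $\varphi_{b+j}^K\le\varphi_b^{K\cup E}$. In particular, $\varphi_b^K\le\sigma_{K\cup E}$ if $E$ has fewer than $b$ pairs of each type.*

*Proof.* The function is the maximum of a nonincreasing and a nondecreasing continuous function. Deleting $j$ numbers from a list shifts ranks by at most $j$. ∎

### 4.2. Sketched Least Squares

**Lemma 4.** *Let $M$ be a square matrix of order $O(N)$ and $h$ a vector. Let $E_1,\dots,E_N$ be index sets such that the sets containing any given index are consecutive. Suppose $M_{EE}$ is nonsingular whenever $E$ is contained in some $E_j$. Then all the vectors $M_{E_jE_j}^{-1}h_{E_j}$ can be computed in $O(N^{\bar\omega})$ operations.*

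*Proof.* Insert $O(N)$ intermediate sets, making deletions before insertions, so that neighboring sets differ in at most one index. In a range of $P$ consecutive sets, fewer than $P$ indices then belong to some but not all of the sets.

Split the range in half. For each half, delete the indices that belong to none of its sets, and eliminate by one block pivot those that belong to all. Solve recursively on the Schur complement, and recover the eliminated unknowns by one matrix product. The cost obeys $t(P)=2t(P/2)+O(P^{\bar\omega})$. ∎

Fix an integer $L\ge1$, and set
$$m=\lceil(2n/3)^{1/L}\rceil,\qquad b_\ell=m^\ell\quad(0\le\ell\le L),\qquad C=3^{L+1},\qquad\Lambda=n^4 .$$
Through Proposition 1 we assume that $H\le n$ and that $n$ exceeds a sufficiently large constant $n_0(L)$. In particular, $m\ge2$ and $b_L\le3n/4$.

The algorithm consists of calls at *levels* $\ell=L,\dots,0$. Within a call at level $\ell$ we write $b=b_\ell$. The call has a closed price interval $J$ and a *base* $K$ that is valid on $J$.

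It also has a *frame*. This is a linear map $\Phi$ on $\mathbb R^{2n}$ such that $\Phi x-x\in\mathcal L_K$ for all $x$, and
$$\|\Phi x\|\le3^{L-\ell}\operatorname{dist}(x,\mathcal L_K)\qquad\text{for }x\in\mathcal X_\ell .$$
Here $\mathcal X_\ell$ consists of the sums of a vector in $\operatorname{span}\{r,q\}$ and a vector with at most $8b$ nonzero entries. At level $L$ we have $K=\emptyset$, and $\Phi$ is the orthogonal projector onto $\mathcal L_\emptyset^\perp$.

Below level $L$, the frame is never formed. A call receives only a stock of *samples* $(u,u^{\mathsf T}\Phi)$, where the $u$ are independent uniform sign vectors. Each sample is either used once or handed to one subcall. Unused samples influence no decision, so they remain independent and uniform conditionally on the computation so far.

An *extension* is a set of at most $7b$ pairs outside $K$ that is valid at some price in $J$.

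**Lemma 5.** *For any fixed $D$, a call can perform each of the following with failure probability at most $n^{-D}$.*

(a) *Take $O(b)$ extensions with a union of size $O(b)$, arranged as in Lemma 4. In $\tilde O(nb^{\bar\omega-1})$ operations and with $\tilde O(b)$ samples, it obtains for each extension $E$ an affine function $y_E\colon\mathbb R\to\mathbb R^p$, where $p=O(b\log n)$, such that*
$$\rho_{K\cup E}(\lambda)\le\|y_E(\lambda)\|\le C\rho_{K\cup E}(\lambda),$$
$$\operatorname{dist}((\lambda-\lambda')q,\mathcal L_{K\cup E})\le\|y_E(\lambda)-y_E(\lambda')\|.$$

(b) *Suppose one of these sets $E$ is valid at $\lambda$, and $\|y_E(\lambda)\|\le\kappa\delta$ with $\delta>0$ and $1\le\kappa\le n$. It estimates all $s_e(\lambda)$, $e\notin K\cup E$, to within $\delta$, using $\tilde O(n\kappa^2H^5)$ operations and $\tilde O(\kappa^2H^2)$ samples.*

(c) *For an extension $E$ with $|E|\le2b$, it converts $N$ samples into samples for a level-$(\ell-1)$ call with base $K\cup E$. This takes $\tilde O(n(N+b)b^{\bar\omega-2})$ operations and uses $\tilde O(b)$ further samples.*

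*Proof.* We use the following standard fact [15–17]. Fix a subspace of dimension $d$. A random sign matrix with $p=O(d+\log(1/\pi))$ rows, scaled by $p^{-1/2}$, changes all norms on that subspace by factors in $[\frac12,\frac32]$, except with probability $\pi$.

The set $\Phi\mathcal X_\ell$ is a union of at most $(2n)^{8b}$ subspaces of dimension at most $8b+2$. So $p=O(b\log n)$ samples, with $p$ a perfect square, give an explicit matrix $Y$ with
$$\|\Phi x\|\le\|Yx\|\le3\|\Phi x\|\qquad\text{on }\mathcal X_\ell .$$

The columns $Y_E$ indexed by an extension $E$ are independent. Indeed, if $Y\xi=0$ with $\xi$ supported on $E$, then $\Phi\xi=0$. Hence $\xi=Av+\xi'$ with $\xi'$ supported on $K$. Now $Av$ vanishes outside $K\cup E$, and so on the pairs of some policy. This forces $v=0$ and $\xi=0$.

Let $\xi(x)$ minimize $\|Y(x-\xi)\|$ over vectors $\xi$ supported on $E$, and put $\Phi_Ex=\Phi(x-\xi(x))$. Then $\Phi_Ex-x\in\mathcal L_{K\cup E}$. Whenever $x-\xi\in\mathcal X_\ell$ for all such $\xi$,
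$$\operatorname{dist}(x,\mathcal L_{K\cup E})\le\|\Phi_Ex\|\le\|Y(x-\xi(x))\|\le3^{L-\ell+1}\operatorname{dist}(x,\mathcal L_{K\cup E}). \tag{5}$$

(a) Take $y_E(\lambda)=Y(c(\lambda)-\xi(c(\lambda)))$ and use (5). Lemma 4, applied to the normal equations, gives $\xi(r)$ and $\xi(q)$ for all the sets. Matrix products then give the functions $y_E$.

(b) Put $z=\Phi_Ec(\lambda)$ and $\delta'=\delta/(8H)$. By (5), $\|z\|\le\kappa\delta$. Each sample yields the vector $(u^{\mathsf T}z)u$ in $O(n)$ operations. Its coordinate $e$ is $z_e$ plus a sum of the other coordinates with independent signs. By Hoeffding's inequality, the average $\tilde z$ of $O(\kappa^2H^2\log n)$ such vectors satisfies $\|\tilde z-z\|_\infty\le\delta'$.

Run value iteration from zero, with rewards $\tilde z$ and with $K\cup E$ forbidden. Replace each sum $\sum_j\psi_{ij}^av_j$ by the row sum times an average of $v_j$ over fresh draws of the next state. A draw costs $O(\log n)$ once cumulative row sums have been stored. The iterates are bounded by $2H\kappa\delta$, so $O(\kappa^2H^4\log n)$ draws per pair and iteration give error at most $\delta'$.

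The maximum-norm distance $x_t$ from iterate $t$ to $W(z)$ obeys $x_{t+1}\le(1-1/H)x_t+2\delta'$. After $O(H\log n)$ iterations it is at most $3H\delta'$, and the action values have error at most $5H\delta'$. By (4), the differences between state and action values estimate the slacks to within $\delta$.

(c) Since $8b_{\ell-1}+2b\le8b$, inequality (5) shows that $\Phi_E$ is a frame at level $\ell-1$. The samples are converted together, by block products, using
$$u^{\mathsf T}\Phi_E=u^{\mathsf T}\Phi-(u^{\mathsf T}\Phi)_E\,(Y_E^{\mathsf T}Y_E)^{-1}Y_E^{\mathsf T}Y. \qquad ∎$$

Until Section 5.5 we assume that none of these operations fails.

### 4.3. Tables of Suboptimal Actions

In this subsection $J$ may be any closed subinterval of the call's interval. The set $K$ may be the call's base enlarged by at most $3b$ pairs valid on $J$.

A *table* $T$ stores a price $t_e\in J$ for some pairs $e\notin K$. The set $T(\lambda)$ consists of the stored pairs of type 0 with $\lambda\le t_e$ and those of type 1 with $\lambda\ge t_e$. Each stored pair thus covers a half-line. To *record* $e$ at $\lambda$ is to enlarge its half-line, if necessary, to reach $\lambda$.

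The table has *margin* $\mu>0$ if $s_e(t_e)\ge\mu$ for all stored pairs. By monotonicity, $s_e(\lambda)\ge\mu$ then holds for all $e\in T(\lambda)$. The empty table has every margin. We abbreviate $\sigma_{K\cup T(\lambda)}(\lambda)$ to $\sigma_T(\lambda)$, and define $\rho_T(\lambda)$ likewise.

A price is *unsaturated* if $T(\lambda)$ has fewer than $b$ pairs of each type. This holds whenever $\varphi_b^K(\lambda)$ is below the margin.

The $2b$ stored pairs of each type with the longest half-lines are *leading*, with ties broken by state number. Their prices cut $J$ into $O(b)$ *cells*, which are points and open intervals. On a cell, the set $E$ of leading pairs in $T(\lambda)$ is constant, and it is valid on the closure of the cell. At unsaturated prices it equals $T(\lambda)$. Lemma 5(a) supplies a function $y$ for each cell.

**Lemma 6 (Locate).** *If some price is unsaturated, one application of Lemma 5(a) yields $\lambda\in J$ and $\theta$ such that $\varphi_b^K(\lambda)\le\theta\le\Lambda\sigma_T(\lambda')$ for every unsaturated $\lambda'$.*

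*Proof.* Minimize $\|y\|^2$ over the closures of the unsaturated cells, and put $\theta=2H\|y(\lambda)\|_1$ at the minimizer. Apply Lemmas 2, 3 and 5(a), noting that $2HC\sqrt{pn}\le\Lambda$. ∎

The next lemma lowers the unknown slacks at all prices at once. It makes many cheap estimates and few accurate ones.

**Lemma 7 (Refine).** *Let $T$ have margin $\mu$, and let $\eta_0\ge d>0$. One can enlarge $T$ to a table with margin $\min(\mu,d/\Lambda)$ that has the following property. Every $\lambda\in J$ that initially had $\sigma_T(\lambda)\le\eta_0$ and $\varphi_b^K(\lambda)<\mu$ ends with*
$$\sigma_T(\lambda)\le\max\{d,\ \Lambda\varphi_b^K(\lambda)\}.$$
*Each newly recorded slack comes with an estimate accurate to a factor $2$. The work consists of $O(\log(n\eta_0/d))$ rounds, each using $\tilde O(nb^{\bar\omega-1}+nbH^5)$ operations and $\tilde O(bH^2)$ samples.*

We call this *refining $T$ from $\eta_0$ to $d$*.

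*Proof.* We construct a round with parameter $\eta$ that records only slacks of at least $\eta/n$ and has the following property.

(∗) If $\rho_T(\lambda)\le\eta$ before the round, $\varphi_b^K(\lambda)<\eta/n$, and $\lambda$ is unsaturated after the round, then $\rho_T(\lambda)\le\eta/2$ after the round.

*The grid.* Fix the cells and their functions $y$ at the start of the round. In the closure of each cell, divide the interval where $\|y\|_\infty\le C\eta$ into $\Lambda$ equal steps. Keep the grid points where $\|y\|\le2C\eta$. By convexity, the points kept in a cell are consecutive, and their range is found by binary search. Let $\mathcal G$ be the ordered set of all kept points, stored implicitly.

*The probes.* For $j=1,4,16,\dots$ with $j\le b$, put
$$\epsilon_j=\frac{\eta}{7\lceil\log_2n\rceil\sqrt j}\ \ge\ \frac{4\eta}{n}.$$
To *probe* a point of $\mathcal G$, estimate its slacks to within $\epsilon_j/8$ and record every pair whose estimate is at least $3\epsilon_j/8$. Afterward the table contains, at that point, every pair outside $K$ with slack at least $\epsilon_j/2$. Every recorded slack is at least $\epsilon_j/4$.

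For each $j$, first probe the two extreme points of $\mathcal G$, and then proceed in passes. A pass considers all neighboring probed points $u<v$. If $[u,v]$ contains the prices of at least $j$ currently leading pairs, it probes the median of the points of $\mathcal G$ strictly between $u$ and $v$, when there are any.

A pass makes at most $8b/j$ probes. New leading prices appear only at new probes, so an interval left unsplit in one pass is never split later for that $j$. Hence there are $O(\log n)$ passes. Each probe uses Lemma 5(b) with $\kappa=\tilde O(\sqrt j)$, which gives the stated cost.

*Proof of (∗).* Since $\lambda$ is unsaturated, its cell has $\|y(\lambda)\|\le C\eta$. Over one grid step, $y$ moves by at most $2C\sqrt p\,\eta/\Lambda\le\epsilon_j/(4H)$. So the grid points next to $\lambda$ belong to $\mathcal G$.

We claim that, after the probes for $j$, fewer than $j$ pairs of each type outside $K\cup T(\lambda)$ have $s_e(\lambda)>\epsilon_j$. This is clear if $\lambda$ was probed. Otherwise let $u<\lambda<v$ be the neighboring probes.

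Suppose $u$ and $v$ are adjacent in $\mathcal G$. They then lie in the closure of the cell of $\lambda$, within one step of $\lambda$. By Lemma 2(b), a pair as in the claim has slack at least $\epsilon_j/2$ at both points. It therefore belongs to $T(u)\cap T(v)\subseteq T(\lambda)$, so no such pair exists.

If they are not adjacent, $[u,v]$ contains the prices of fewer than $j$ leading pairs. A pair of type 0 as in the claim has $s_e(u)>\epsilon_j$, so $t_e\in[u,\lambda)$. Fewer than $b$ pairs of type 0 have $t_e\ge\lambda$. If $j$ of them had prices in $[u,\lambda)$, then $j$ leading pairs would have prices there, a contradiction. Type 1 is symmetric, and the claim follows.

Now rank the slacks of each type outside $K\cup T(\lambda)$ in decreasing order. Those with rank in $[j,4j)$ are at most $\epsilon_j$, and those with rank at least $b$ are at most $\varphi_b^K(\lambda)$. By Lemma 2(a),
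$$\rho_T(\lambda)^2\le\sum_j6j\epsilon_j^2+n\,\varphi_b^K(\lambda)^2\le\eta^2/8+\eta^2/n\le\eta^2/4 .$$

*The sequence of rounds.* Start with $\eta=n\eta_0$, and halve $\eta$ after each round until $\eta\le d/(2H)$. All new slacks are at least $d/(2Hn)\ge d/\Lambda$.

Let $\lambda$ be as in the statement. As long as $\varphi_b^K(\lambda)<\eta/n$, the margin stays above $\varphi_b^K(\lambda)$, so (∗) applies. If this lasts to the end, then $\rho_T(\lambda)\le d/(2H)$. Otherwise $\rho_T(\lambda)\le n\varphi_b^K(\lambda)$ at the first round where it fails. Later rounds only enlarge $T$, and Lemma 2(a) completes the proof. ∎

## 5. A Matrix-Multiplication-Time Index Algorithm

Put $k_0=1$ and $\Gamma_0=\Theta_0=\Lambda$. For $\ell\ge1$, put
$$k_\ell=b_\ell-b_{\ell-1},\qquad\Theta_\ell=2\Lambda\Gamma_{\ell-1},\qquad\Gamma_\ell=\Theta_\ell^{\lceil\log_2m\rceil+3}.$$
Since $L$ is fixed, $\log\Gamma_\ell=\tilde O(1)$. We drop the subscript $\ell$, and write $b',k',\Gamma'$ for the values at level $\ell-1$. When the base is the call's own, we write $\varphi=\varphi_b^K$. An *anchor* $(\lambda^\circ,\theta)$ consists of a price $\lambda^\circ\in J$ and a *value* $\theta\ge\varphi(\lambda^\circ)$.

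By induction on the level, we construct three procedures.

- **Point**$(\lambda,K)$ returns $\theta$ and a set $E$ of pairs outside $K$, fewer than $b$ of each type, with
$$\sigma_{K\cup E}(\lambda)\le\theta\le\Theta\varphi(\lambda).$$
Each slack in $E$ is positive, is at least $\theta/4$, and comes with an estimate accurate to a factor $2$. By Lemma 3, $(\lambda,\theta)$ is an anchor.

- **Extend**$(J,K,\lambda^\circ,\theta)$ takes an anchor with $\theta>0$. It returns a table with margin $2\theta$ such that $\sigma_T(\lambda)\le\Gamma\theta$ for every $\lambda\in J$ with $\varphi(\lambda)\le\theta$.

- **Minimize**$(J,K)$ returns an anchor with $\theta\le\Gamma\min_J\varphi_k^K$.

At level 0 we have $\varphi=\sigma_K$. Extend returns the empty table, and the other two procedures apply Locate to the empty table, with $E=\emptyset$. From now on let $\ell\ge1$.

### 5.1. Evaluating One Price

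**Algorithm 1 (Point).** Start with $E=\emptyset$, and repeat Steps 1–3.

1. Call Point at level $\ell-1$ with base $K\cup E$, obtaining $\theta'$ and $E'$.
2. If $\theta'>0$, refine an empty table on $\{\lambda\}$, with base $K\cup E\cup E'$, from $\theta'$ to $\theta'/(2\Gamma')$.
3. Add $E'$ and the recorded pairs to $E$. Stop if $\theta'=0$, if fewer than $b'$ pairs were added, or if $|E|\ge2b$.

Let $\bar\theta$ be the smallest $\theta'$ obtained. Let $\zeta$ be the larger, over the two types, of the $b$th largest estimate in $E$, taken as $0$ if there is none. Return $\theta=\max(\bar\theta,2\zeta)$ and the pairs of $E$ whose estimates exceed $\theta/2$.

**Lemma 8.** *Algorithm 1 meets its specification and makes $O(m)$ iterations.*

*Proof.* Every iteration but the last adds at least $b'$ pairs, which gives the count. We next show that $\bar\theta\le\Theta\varphi(\lambda)$. This is trivial if $\theta'=0$.

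If $|E|\ge2b$, then $E$ has $b$ pairs of one type. All its slacks are at least $\bar\theta/(2\Lambda\Gamma')$, so the bound holds.

Suppose the last iteration added fewer than $b'$ pairs. By Lemma 3 and the specification at level $\ell-1$, some remaining slack is at least $\theta'/\Gamma'$. Lemma 7 then forces $\theta'/\Gamma'\le\Lambda\varphi(\lambda)$, and the bound holds again.

Since $\zeta\le2\varphi(\lambda)$, we get $\theta\le\Theta\varphi(\lambda)$. Fewer than $b$ pairs of each type are returned, because $\theta/2\ge\zeta$. Their slacks exceed $\theta/4$, and all other slacks outside $K$ are at most $\theta$. ∎

### 5.2. Cutting a Price Interval

A *node* $(I,E)$ consists of a closed interval $I\subseteq J$ and a set $E$ of pairs outside $K$ that is valid on $I$.

**Algorithm 2 (Cut).** The input is a node with $|E|<2b$ and a number $\tau\ge0$.

1. Call Minimize at level $\ell-1$ on $I$ with base $K\cup E$, obtaining $(\lambda_0,\theta_0)$. Put $\theta'=\max(\tau,\theta_0)$ and $d=\max(\tau,\theta_0/(2\Gamma'))$. The remaining steps are used only when $\theta'>0$.
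2. Call Extend at level $\ell-1$ on the same interval and base, with anchor $(\lambda_0,2\Lambda\theta')$. Let $T$ be its table.
3. Refine $T$ at level $\ell$, with base $K\cup E$, from $2\Lambda\Gamma'\theta'$ to $d$.
4. Let $I^a$ be the set of $\lambda\in I$ at which $T(\lambda)$ has at least $k'$ pairs of type $a$. When nonempty, these sets have the form $I^0=[\min I,v]$ and $I^1=[u,\max I]$. If both are nonempty and $u<v$, replace $u$ by $v$.
5. For each nonempty $I^a$, return the *child* $(I^a,E^a)$. The set $E^a$ is $E$ together with $k'$ pairs of type $a$ that belong to $T(\lambda)$ throughout $I^a$.

**Lemma 9.** *The final table has margin $d/\Lambda$. If $\lambda\in I$ and $\varphi(\lambda)<d/\Lambda$, then either $\lambda$ lies in a child, or $d=\tau$ and $\sigma_T(\lambda)\le\tau$.*

*Proof.* Write $K'=K\cup E$. The table from Step 2 has margin $4\Lambda\theta'$, so the first claim follows from Lemma 7. The set
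$$Z=\{\lambda\in I:\varphi_{b'}^{K'}(\lambda)\le2\Lambda\theta'\}$$
is a closed interval containing $\lambda_0$. On $Z$ we have $\sigma_T\le2\Lambda\Gamma'\theta'$ before Step 3.

If $\lambda\in Z$, Lemma 7 gives $\sigma_T(\lambda)\le d$. If also $d>\tau$, then $d<\theta_0/\Gamma'\le\varphi_{k'}^{K'}(\lambda)$. By Lemma 3, $T(\lambda)$ then has $k'$ pairs of one type, so $\lambda$ lies in a child.

Now let $\lambda<x=\min Z$. By continuity, $\varphi_{b'}^{K'}(x)=2\Lambda\theta'$. Slacks of type 1 are no larger at $x$ than at $\lambda_0$, where $\varphi_{b'}^{K'}\le\theta'$. Hence $b'$ pairs of type 0 outside $K'$ have slack at least $2\Lambda\theta'$ at $x$. On the other hand, quasiconvexity gives
$$\varphi_b^{K'}(x)\le\max\{\varphi_b^{K'}(\lambda),\varphi_b^{K'}(\lambda_0)\}\le\theta'.$$
So $\sigma_T(x)\le\Lambda\theta'$ by Lemma 7. Those $b'\ge k'$ pairs therefore belong to $T(x)$, and hence to $T(\lambda)$. The case $\lambda>\max Z$ is symmetric. ∎

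### 5.3. Covering a Sublevel Set

Fix an anchor $(\lambda^\circ,\theta)$ with $\theta>0$, and put $\theta_1=8\Theta\theta$ and $\tau=\Lambda\theta_1$. Starting from a root node, we grow a tree by the following step. A node is *open* until it has been expanded.

**Algorithm 3 (expanding a node with $|E|<2b$).**

1. Apply Cut with parameter $\tau$. If it returns fewer than two children, finish.
2. Run Point at level $\ell$, with base $K$, at the inner endpoints $v$ and $u$.
3. Suppose one of the two returned values exceeds $\Theta\theta$. The closed half-line that starts at that endpoint and points away from $\lambda^\circ$ contains a child. Discard that child and finish.
4. Otherwise, add to $E^0$ the pairs of type 0 returned at $v$ with estimate at least $\theta_1/2$. Add to $E^1$ the corresponding pairs of type 1 returned at $u$.

One table $T$ with base $K$ collects the tables of all the cuts. It also holds the set of each node, recorded throughout the node's interval.

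**Lemma 10.** *After any sequence of expansions from a root $(I,E)$, the following hold.*

(a) *All slacks recorded by the expansions, other than those inherited from $E$, are at least $2\theta$. Each $\lambda\in I$ with $\varphi(\lambda)\le\theta$ lies in an open node or has $\sigma_T(\lambda)\le\tau$.*

(b) *Two open nodes can meet only at a price where Step 2 ran Point.*

(c) *For $X>0$, at most $1+8X/k'$ nodes have fewer than $|E|+X$ pairs.*

*Proof.* (a) Cuts record slacks of at least $\tau/\Lambda=\theta_1$, and Step 4 adds slacks of at least $\theta_1/4$. In Step 3 the endpoint has $\varphi>\theta\ge\varphi(\lambda^\circ)$. By quasiconvexity, $\varphi>\theta$ on the discarded child. Now apply Lemma 9, noting that $\theta<d/\Lambda$.

(b) Two siblings can meet only at $v=u$.

(c) Define the *room* of a node as $|E|+X$ minus its number of pairs, and consider only nodes with positive room. For such a node with room $x$, let $P^a$ consist of the pairs of type $a$, outside $K$ and outside the node's set, whose slack reaches $\theta_1$ somewhere in its interval. Give the node the weight
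$$w=\min(|P^0|,x)+\min(|P^1|,x).$$
Child $a$ absorbs $k'$ members of its parent's $P^a$ and loses at least $k'$ room. Its weight is therefore at most $w-k'$.

Suppose a node has two children with positive room. A member of the right child's $P^0$ has slack at least $\theta_1$ at $v$. Point returned a value below $\theta_1$ there, so Step 4 put that pair into the left child's set. It thus uses up room in the left child, and it is absent from that child's $P^0$. Hence the type-0 terms of the two children sum to at most $\min(|P^0|,x)$. The same holds for type 1, so the children's weights sum to at most $w$.

By induction from the bottom of the tree, these two facts show that a subtree with root weight $w\ge k'$ has at most $2w/k'-1$ nodes of weight at least $k'$. Every nonroot node with positive room is a child of such a node. The root has weight at most $2X$, and (c) follows. ∎

To implement **Extend**, start from $(J,\emptyset)$ and expand until every open node has at least $2b$ pairs. On an open node, $b$ slacks of one type are then at least $2\theta$, so $\varphi>\theta$ there. Since $\tau\le\Gamma\theta$, Lemma 10 gives the specification, with $O(b/k')=O(m)$ expansions.

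### 5.4. Minimizing over the Price

Minimize may find better anchors many times. Running Extend after each one could cost $m^2$ cuts, which is too many. We instead grow the tree in doubling stages, and charge each search to the pairs it adds permanently.

**Algorithm 4 (Minimize).** Start with $(I,E)=(J,\emptyset)$. Keep the anchor of smallest value $\bar\theta$ among those supplied by Step 1, by Point at level $\ell$, and by Locate. Return it as soon as $\bar\theta=0$, or $I=\emptyset$, or $E$ has $k$ pairs of one type. Until then, repeat the following *epoch*.

1. Apply Cut to $(I,E)$ with $\tau=0$, and count its $(\lambda_0,\theta_0)$ as an anchor. If there are fewer than two children, replace $(I,E)$ by the child, or set $I=\emptyset$ if there is none, and end the epoch.
2. Run Point$(v,K)$ at level $\ell$. Fix the best anchor $(\lambda^\circ,\theta)$ for the expansions of this epoch, and put $d_h=\theta/\Theta^{h+1}$. Take the two children as roots sharing a new table $T$. They are the open nodes of stage 0.
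3. For $h=1,2,\dots$, carry out stage $h$:
   - Expand until every open node has at least $\min(|E|+2^hk',2b)$ pairs.
   - Refine $T$ on $J$ from $8\Lambda\Theta\theta$ to $d_{h-1}/(2\Lambda)$. Apply Locate if some price is unsaturated.
   - If $\bar\theta<d_{h-1}$, replace $(I,E)$ by the open node of stage $h-1$ that contains the best anchor's price, and end the epoch.
   - Otherwise, if $|E|+2^hk'\ge2b$, return the best anchor.

**Lemma 11.** *Algorithm 4 meets its specification. It uses $O(m)$ cuts and $O(m)$ stages in total.*

*Proof.* In Step 1, $E$ has at most $k=b-b'$ pairs of each type. So $(\lambda_0,\theta_0)$ is an anchor, by Lemma 3.

We show that after each epoch,
$$\{\lambda\in J:\varphi(\lambda)<\bar\theta/\Theta\}\subseteq I,\qquad s_e\ge\bar\theta/\Theta\ \text{ on }I\text{ for all }e\in E. \tag{6}$$
This holds for $(J,\emptyset)$ whatever the value of $\bar\theta$, and it survives any decrease of $\bar\theta$. If $I$ is empty or $E$ has $k$ pairs of one type, (6) gives $\varphi_k^K\ge\bar\theta/\Theta$ on all of $J$. Returning is then correct, as it is when $\bar\theta=0$.

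In Step 1 we have $d/\Lambda=\theta_0/\Theta\ge\bar\theta/\Theta$ and $d>\tau=0$. By Lemma 9, the children cover the first set in (6), and their pairs satisfy the slack bound. This settles epochs that end in Step 1.

For the other epochs, consider the intervals $Z_h=\{\lambda\in J:\varphi(\lambda)<d_h\}$ and the statement

$(\mathrm A_h)$ Every price in $Z_h$ lies in exactly one open node of stage $h$.

The nodes are finitely many closed intervals and $Z_h$ is connected. So $(\mathrm A_h)$ places all of $Z_h$, if it is nonempty, in a single node. Statement $(\mathrm A_0)$ holds because the roots cover $Z_0$, and Point certifies that $\varphi(v)\ge\theta/\Theta=d_0$.

Assume $(\mathrm A_{h-1})$. If $\bar\theta<d_{h-1}$ after stage $h$, the best anchor's price lies in $Z_{h-1}$. The selected node therefore exists and contains $Z_{h-1}$. Its slacks are at least $d_0$, so (6) is restored.

Suppose instead that $\bar\theta\ge d_{h-1}$. We prove $(\mathrm A_h)$. Since $\Theta\ge2\Lambda^2$, the table has margin $d_h$ throughout stage $h$. Hence every $\lambda\in Z_h$ is unsaturated.

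If such a $\lambda$ lay in no open node, Lemmas 10(a) and 7 would give
$$\sigma_T(\lambda)\le\max\{d_{h-1}/(2\Lambda),\ \Lambda d_h\}=d_{h-1}/(2\Lambda).$$
Locate would then return a value below $d_{h-1}$. If $\lambda$ lay in two open nodes, Point would have been run at $\lambda$ and returned at most $\Theta\varphi(\lambda)<d_{h-1}$. Both cases contradict $\bar\theta\ge d_{h-1}$, so $(\mathrm A_h)$ holds.

If the algorithm returns in the last line, each open node has $2b$ pairs with slack at least $d_0$. Thus $\varphi\ge d_0$ on those nodes, and $(\mathrm A_h)$ shows that $Z_h$ is empty. Since $k'\ge b'/2$, we have $h\le\lceil\log_2m\rceil+2$. Therefore $\varphi_k^K\ge\varphi\ge d_h\ge\bar\theta/\Gamma$ on $J$, as required.

It remains to count. An epoch that ends in Step 1 uses one cut, and it adds $k'$ pairs unless it is the last. An epoch that ends in stage $h$ uses $O(2^h)$ cuts, by Lemma 10(c), and it adds at least $2^{h-1}k'$ pairs unless it is the last. Every epoch starts with $|E|<2b$, and the last uses $O(m)$ cuts. The totals are thus $O(b/k')=O(m)$. ∎

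### 5.5. Computing the Index

**Proposition 1.** *Suppose $H\le n$ and $n>n_0(L)$. In*
$$\tilde O\big(m^5H^2n^{\bar\omega}+m^3H^5n^2\big)$$
*operations one can find, with probability at least $1/2$, a price $\lambda^\circ\in J_0$ and a policy optimal at $\lambda^\circ$, such that at most $3n/4$ states have index above $\lambda^\circ$ and at most $3n/4$ have index below it.*

*Proof.* For large $n$ we have $k_L>n/2$. At a median index value, at most $n/2$ slacks of each type are positive, so $\min_{J_0}\varphi_{k_L}^\emptyset=0$. Minimize$(J_0,\emptyset)$ at level $L$ must therefore return $\lambda^\circ$ with $\varphi_{b_L}^\emptyset(\lambda^\circ)=0$. Since $b_L\le3n/4$, this price splits the states as claimed. Point$(\lambda^\circ,\emptyset)$ then returns $\theta=0$ and all pairs with positive slack, which determines an optimal policy.

We count the runs of Point at a call's own level as part of that call; they use its frame. By Lemmas 8, 10 and 11, a call to Minimize or Extend makes $O(m)$ subcalls to Minimize or Extend and $O(m^2)$ subcalls to Point. A call to Point makes $O(m)$ subcalls, all to Point. Any call therefore has $O(m^{j+1})$ descendants $j$ levels below it.

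A call performs $O(m^2)$ refinements and Locate steps, and each refinement has $\tilde O(1)$ rounds. It thus uses $\tilde O(m^2bH^2)$ samples itself, and $\tilde O(m^3bH^2)$ together with its descendants. It suffices to hand $\tilde O(m^2bH^2)$ samples to each subcall. By Lemmas 5 and 7, the work in one call is
$$\tilde O\big(m^4H^2nb^{\bar\omega-1}+m^2H^5nb\big).$$
There are $O(mn/b_\ell)$ calls at level $\ell$, and summing over the levels gives the stated bound. Forming the top frame and its samples costs $\tilde O(m^3H^2n^{\bar\omega})$.

Only polynomially many operations of Lemma 5 are used. For a large enough constant $D$, they all succeed with probability at least $1/2$. ∎

**Theorem 1.** *For every $\varepsilon>0$ there is a randomized algorithm that computes the exact Whittle index of any strongly indexable project with $n$ states. In particular, it does so for any PCL$(\mathcal F)$-indexable project, without knowing $\mathcal F$. Its output is always correct, and its expected number of operations is*
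$$O\big(H^2n^{\omega+\varepsilon}+H^5n^{2+\varepsilon}\big),$$
*with a constant that depends only on $\varepsilon$.*

*Proof.* Take $\bar\omega=\omega+\varepsilon/2$ and $L=\lceil12/\varepsilon\rceil$. The cost in Proposition 1 is then within (2). Compute $J_0$ by two policy evaluations, and solve the instance recursively as follows.

*Small instances.* If $n\le\max(n_0,H)$, use ordinary pivoting. Start at $\max J_0$ with $S=\emptyset$, and add to $S$ all states with zero marginal value at the current price. The new $S$ is optimal down to the next index value, which by (3) is $\max_{i\notin S}f_i^S/g_i^S$. Move to that price and repeat. Each added state costs one rank-one update, so the total is $O(n^3)=O(Hn^2)$.

*Splitting.* Otherwise run Proposition 1. Abandon the run if it exceeds its operation or sample budget, or attempts an undefined operation. Check that $\lambda^\circ\in J_0$, evaluate the returned policy, and verify its optimality. By (3), this gives every $\Delta_i(\lambda^\circ)$ exactly. Check that at most $3n/4$ of these are positive and at most $3n/4$ are negative. Repeat until all checks pass; the expected number of runs is at most two.

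*Recursion.* States with $\Delta_i(\lambda^\circ)=0$ have index $\lambda^\circ$. Let $U$ be the set of states with $\Delta_i(\lambda^\circ)>0$, and let $B$ be its complement. On $J_0\cap[\lambda^\circ,\infty)$ the passive action is optimal in $B$. Eliminating $V_B^*$ from (1) gives a project on $U$ with data
$$\hat\Psi^a=\Psi^a_{UU}+\Psi^a_{UB}(\mathbf I-\Psi^0_{BB})^{-1}\Psi^0_{BU},\qquad \hat c^a=c_U^a+\Psi^a_{UB}(\mathbf I-\Psi^0_{BB})^{-1}c_B^0 ,$$
where $\Psi^a=(\psi_{ij}^a)$. Its marginal values agree with the original ones on that interval, so it is again an instance. Its horizon is at most $H$, because $(\mathbf I-\Psi^0_{BB})^{-1}\Psi^0_{BU}$ is substochastic. Treat the states with $\Delta_i(\lambda^\circ)<0$ symmetrically, eliminating the others under the active action. Both reductions cost $O(n^{\bar\omega})$.

At recursion depth $t$, the instance sizes sum to at most $n$, and each is at most $(3/4)^tn$. The costs therefore form a geometric series bounded by (2). ∎

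The hypothesis can be tested within the same bound.

**Corollary 1.** *There is a randomized test with cost (2) that accepts every strongly indexable project with probability at least $1/2$ and accepts no other project. When it accepts, it returns the index.*

*Proof.* Run the algorithm for twice its expected operation bound, and reject unless it returns candidate values. Let their distinct values be $\lambda^{(1)}>\dots>\lambda^{(t)}$. Let $S_j$ contain the states with candidate value at least $\lambda^{(j)}$, and put $S_0=\emptyset$. Accept if $g_i^{S_j}>0$ for all $i$ and $j$, and $f_i^{S_j}=\lambda^{(j)}g_i^{S_j}$ for all $i\in S_j\setminus S_{j-1}$. By (3), the index of a strongly indexable project passes, so Markov's inequality gives the acceptance probability.

Conversely, suppose the test passes. The policies $S_{j-1}$ and $S_j$ then have equal values at $\lambda^{(j)}$. So the pieces $f_i^{S_j}-\lambda g_i^{S_j}$ join into a continuous, strictly decreasing function that vanishes at the candidate value of $i$. Its signs show that each $S_j$ is optimal on its interval, and the function is therefore $\Delta_i$.

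To evaluate the policies, put $M=(\mathbf I-\Psi^1)(\mathbf I-\Psi^0)^{-1}$ and $x=(\mathbf I-\Psi^0)V-c^0$. The evaluation equations of $S$ become $x_{S^c}=0$ and $M_{SS}x_S=(c^1-Mc^0)_S$. They have a unique solution, so $M_{SS}$ is nonsingular. Lemma 4 and a constant number of matrix products give all the required metrics in $O(n^{\bar\omega})$ operations. ∎

## 6. Extension to the Average Criterion

Let $p_{ij}^a$ be the transition probabilities and $t_i^a>0$ the mean stage lengths. Suppose we are given a state $j^*$ and positive numbers $w_i$ such that
$$t_i^a+\sum_{j\ne j^*}p_{ij}^aw_j\le w_i\le Ht_i^a\qquad\text{for all }i,a. \tag{7}$$
Thus $w_i$ bounds the mean time to reach $j^*$. In discrete time, $w_i=H$ works whenever $p_{ij^*}^a\ge1/H$ for all $i$ and $a$.

Marginal values are now defined from the optimality equations for the gain $\gamma$ and bias $h$:
$$h_i=\max_a\Big\{c_i^a(\lambda)-\gamma t_i^a+\sum_jp_{ij}^ah_j\Big\},\qquad h_{j^*}=0. \tag{8}$$

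**Corollary 2.** *Under (7), Theorem 1 and Corollary 1 hold for the average criterion.*

*Proof.* We use the transformation of Akian and Gaubert [23]; see also [24]. Divide $r_i^a$ and $q_i^a$ by $w_i$, and put $\psi_{ij}^a=p_{ij}^aw_j/w_i$ for $j\ne j^*$. Choose $\psi_{ij^*}^a$ so that the row sum is $1-t_i^a/w_i$. By (7), these weights are nonnegative and the horizon is at most $H$.

The substitution $\gamma=V_{j^*}^*$ and $h_i=w_i(V_i^*-V_{j^*}^*)$ turns (1) into (8). The marginal values in state $i$ differ by the positive factor $w_i$, so strong indexability and the index are preserved. ∎

## 7. Discussion

For a fixed discount factor, and more generally for $H=n^{o(1)}$, Theorem 1 lowers the exponent to $\omega$ on the whole class of PCL-indexable projects. With $\omega\le9/4$ [7,8], the cost is $O(n^{2.25+\varepsilon})$. It stays polynomially below $n^{5/2}$ when $H\le n^c$ for any $c<1/10$. If $\omega=2$, the cost for fixed $H$ is almost linear in the size of the input.

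The result has limits. The algorithm of [6] is deterministic, covers all indexable discounted projects, and has no dependence on $H$. Ours is randomized, uses the monotonicity of the slacks throughout, and depends polynomially on $H$. The bound concerns exact arithmetic, and we make no claim about bit complexity, numerical stability or practical speed. We also prove no lower bound.

Two questions remain open here. The first is whether the same bound holds under indexability alone, where $\varphi_b^K$ need not be quasiconvex. The second is whether the dependence on $H$ can be made logarithmic. The polynomial dependence enters only through Lemma 5(b).

## 8. Conclusions

The paper establishes the following.

- For a fixed discount factor, the exact Whittle index of a PCL-indexable project can be computed in $O(n^{\omega+\varepsilon})$ expected operations, however close together its values are.
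- The same holds for all strongly indexable semi-Markov projects, and membership in this class can be tested at the same cost with one-sided error.
- Both results extend to the average criterion under the hitting-time condition (7).
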